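# Minimaxing as Posterior Sampling, and an Alternative That Beats It on Incremental Games

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

*Nau asked how backing up probabilities compares with minimaxing on games that are not pathological, and whether better decisions translate into more victories. This paper answers these questions, in the limit of deep search, for incremental games with continuous move scores. The scores are independent, with a common bounded, almost everywhere continuous density and a finite fourth moment.*

*First, for a broad class of imperfect additive evaluation functions, a deep minimax value behaves like a single random sample from the posterior distribution of the true value. The errors of several distinct searches have a universal joint limit law. Second, minimaxing therefore has asymptotically twice the expected loss of the best procedure of the same depth, and needs $\sqrt2$ times the depth to match it. Averaging the last few iterations of iterative deepening comes arbitrarily close to the optimum, and is compatible with alpha-beta pruning. Third, suppose that both players evaluate by the current score and that the game length is a large fixed multiple of the search depth. Then the averaging player wins a two-game match on points with probability close to 1, even against a somewhat deeper minimax search.*

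## 1. Introduction

Minimaxing is exact when it is applied to exact values, but game playing programs apply it to estimates. Pearl [14] proposed treating the estimates as probabilities of winning and combining them by products. Tzeng and Purdom [16] showed that this is the right rule when the probabilities are exact and independent and later play is perfect. Baum and Smith [4] developed a version that backs up whole distributions. These results identify an optimal procedure, but do not determine how far minimaxing falls short of it.

Nau [11] studied that gap by simulation. On his N-games, in which the strength of a position is a sum of independent move scores, the two rules were nearly indistinguishable. On his P-games the product rule, which he called probability estimation, decided better but won few extra games. He also raised two objections to it: the exact probabilities are hard to obtain, and alpha-beta pruning does not apply. Nau, Purdom and Tzeng [12] tried a rule intermediate between the two. On N-games its advantage over minimaxing was not statistically significant.

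Rigorous work on incremental games has concerned their values. Devroye and Kamoun [6] proved a law of large numbers, and Sire [15] described the distribution of the value as a travelling wave. For uniform $\pm1$ scores, Angel, Ray and Spinka [2] proved tightness for every branching factor $b$, convergence in distribution for $b\ge3$, and almost sure convergence for $b\ge15$. For games with independent leaves, Martin and Stasiński [9] studied when the top of the tree determines the value. This property, called endogeny, is tested by comparing two copies of a recursion [1]. Bandyopadhyay [3] proved it for a relative of our recursion that arises in the assignment problem.

The present paper compares any number of copies, at the scale on which they differ, for N-games with continuous scores. After a search of depth $d$, the true value and the values returned by distinct imperfect evaluation functions become exchangeable on the scale $1/d$. Thus the search forgets how accurate its evaluation function was. It also carries an avoidable error, as large in mean square as the unavoidable one. The resulting factor of two is analogous to the one for the nearest neighbor rule [5].

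The avoidable error can be removed by averaging several ordinary minimax searches, and searches of consecutive depths are different enough for this purpose. This meets both of Nau's objections. Combining searches is not a new idea: Obata, Sugiyama, Hoki and Ito [13] found experimentally that a vote among randomly perturbed copies of a shogi program beats the original. Our results prove an effect of this kind in a model, and give its size both for single decisions and for whole games.

Section 2 defines the model. Section 3 states the sampling theorem, which is proved in Appendix A. Section 4 compares decision procedures. Section 5 states the theorem on contests, which is proved in Appendix B. Section 6 discusses what remains open.

## 2. Preliminaries

Fix $b\ge2$ and a probability density $f$ that is bounded, is continuous almost everywhere, and has a finite fourth moment. Uniform and normal densities are examples. In a $b$-ary tree, give the arc into each node $g$ an independent *score* $\xi(g)$ with density $f$, credited to the player who moves to $g$. The *strength* of a node, for that player, is defined by $s(\text{root})=0$ and $s(g')=\xi(g')-s(g)$ for each child $g'$ of $g$.

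In the game of depth $k$, the player who moves to a leaf receives its strength, and wins if it is positive. For symmetric $f$ this is the N-game of [11] with continuous scores in place of $\pm1$. The *utility* $u(g)$ is the payoff under perfect play to the player who moves to $g$.

We consider evaluation functions $e(g)=s(g)-X_0(g)$. The *correction* $X_0(g)$ may depend on the scores below $g$ and on randomness private to $g$, by the same rule at all nodes of a given depth. The depth $n$ minimax value of $g$ is $\mathrm{mm}(n,g)=s(g)-X_n(g)$, where

$$X_n(g)=\max\{\xi(g')-X_{n-1}(g')\mid g'\text{ is a child of }g\}.\tag{2.1}$$

When $X_0=0$ we write $U_n$ for $X_n$. A node of height $h$ has $u(g)=s(g)-U_h(g)$. Corrections will satisfy

$$\Pr[|X_0|>x]\le\lambda x^{-4}\quad\text{for all }x>0.\tag{2.2}$$

The letters $C$, $c>0$ and $\theta<1$ denote constants that may change from line to line. They may depend on $b$, $f$, $\lambda$ and the number of searches being compared.

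**Lemma 2.1.** *There is a distribution function $F$, preserved by (2.1), with the following property. For each law satisfying (2.2) there is a number $\beta$, with $|\beta|\le C$, such that*

$$\sup_x\big|\Pr[X_n-(-1)^n\beta\le x]-F(x)\big|\le C\theta^n .$$

*Moreover $\Pr[|X_n|>x]\le Cx^{-4}$ for all $n$ and all $x>0$.*

**Proof.** See Appendix A.

We call $X_n-(-1)^n\beta$ the *centered* value. It also satisfies (2.1), and centering changes no choice of move. Write $V_n=U_n-(-1)^n\beta_0$ for the centered version of $U_n$.

Let $V$ have distribution $F$, and let $G$ be the distribution function of $\xi-V$ for an independent score $\xi$. Thus $F=G^b$. By Lemma A.1, the densities $\varphi=F'$ and $\psi=G'$ are positive, bounded and continuous. Put

$$\kappa=\binom b2\frac{\int G^{b-2}\psi^3}{\int\varphi\psi}.$$

A vector of corrections $(X_0^0,\dots,X_0^m)$ is *$\lambda$-separated* if each coordinate satisfies (2.2) and $\operatorname{Var}(X^i_0-X^j_0)\ge1/\lambda$ for $i\ne j$. The coordinates may otherwise be arbitrarily dependent. All of them are backed up through the same scores.

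**Lemma 2.2.** *One step of (2.1) takes $\lambda$-separated vectors to $C$-separated vectors. For fixed $m$, the vectors $(U_h,U_0,\dots,U_{m-1})$ with $h\ge m$ are $C$-separated.*

**Proof.** If $X^i_0-X^j_0$ is not constant, it falls on each side of some number $a$ with positive probability. With positive probability all $b$ children fall on a prescribed side. Hence $X^i_1-X^j_1$ falls on each side of $-a$ with positive probability. The $\lambda$-separated laws form a weakly compact set, on which the new variances are continuous by (2.2). This proves the first claim.

The variables $U_j$, $j\ge1$, are nonconstant, and by Lemma 2.1 their variances are bounded below. For $i<j$, the pair $(U_i,U_j)$ results from $(0,U_{j-i})$ in $i$ steps. This proves the second claim. ∎

A *depth $d$ procedure* sees the scores down to depth $d<k$, and an *observation* $O(g)$ at each node of depth $d$. Like a correction, $O(g)$ is generated from the scores below $g$ and private randomness. It may be empty. Let $\mathcal I$ denote all of this information, and let $h=k-d$. We assume

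$$\mathbb E\operatorname{Var}(U_h\mid O)\ge1/\lambda,\qquad (U_h,X^1_0,\dots,X_0^m)\text{ is }\lambda\text{-separated},\tag{2.3}$$

where the corrections $X^i_0$ are functions of $O$. In words, the observations do not reveal the true value, and the evaluation functions are distinct. For example, (2.3) holds uniformly in $h$ for evaluation by strength alone. It also holds for $m$ copies of the strength perturbed by independent nonconstant errors with finite fourth moments.

*Probability estimation* starts from $e^*(g)=\Pr[u(g)>0\mid s(g),O(g)]$ at depth $d$, and assigns each shallower node the value $p(g)=\prod_{g'}(1-p(g'))$. Given $\mathcal I$, distinct subtrees are independent, so $p(g)=\Pr[u(g)>0\mid\mathcal I]$.

## 3. A Theorem about What Minimaxing Computes

**Theorem 3.1.** *For each $m\ge1$ there is a random vector $Z=(Z^0,\dots,Z^m)$, with $Z^0=0$, whose law depends on $m$ alone and which has the following properties. Take any $\lambda$-separated corrections, whose law may vary with $n$, and let $X^i_n$ be their centered values.*

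(a) *As $n\to\infty$,*

$$\big(X^0_n,\ \kappa n(X^1_n-X^0_n),\dots,\kappa n(X^m_n-X^0_n)\big)\Rightarrow(V,Z^1,\dots,Z^m),$$

*where $V$ has distribution $F$ and is independent of $Z$. Also $\mathbb E|X^i_n-X^j_n|^3\le Cn^{-3}$.*

(b) *The law of the array $(Z^i-Z^j)_{i,j}$ is invariant under all permutations of $\{0,\dots,m\}$.*

(c) *$\mathbb E(Z^1-x)^+=x/(e^x-1)$. Hence, for $i,j\ge1$,*

$$\mathbb EZ^i=0,\qquad \mathbb EZ^iZ^j=\frac{\pi^2}{3}\,(1+\mathbf 1[i=j]).\tag{3.1}$$

(d) *$\kappa n\Pr[X^0_n\le x<X^1_n]\to\varphi(x)$ uniformly in $x$.*

**Proof.** See Appendix A.

Take $X^0_0=U_h$, so that $X^0_n$ is the centered true value. A *posterior sample* is a conditionally independent copy of $X^0_n$ given $\mathcal I$.

**Corollary 3.2.** *Assume (2.3). The limit in Theorem 3.1(a) is unchanged if any of the minimax values $X^1_n,\dots,X^m_n$ are replaced by independently drawn posterior samples. Further, fix $x$, let $p=\Pr[X^0_n\le x\mid\mathcal I]$, and let $\hat p$ be the fraction of the $m$ centered minimax values that are at most $x$. Then*

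$$\mathbb E(\hat p-p)^2\sim\frac1m\,\mathbb E\,p(1-p).$$

**Proof.** A posterior sample is obtained by resampling $U_h$ given $O$ at every node of the search frontier and applying (2.1). By (2.3), adjoining such corrections preserves separation. This gives the first claim.

Let $I_i=\mathbf 1[X^i_n\le x]$ and $a=\varphi(x)/(\kappa n)$. By (d), any two such indicators have mean square distance asymptotic to $2a$. Thus $\mathbb E(\hat p-I_0)^2\sim(1+1/m)a$. Using a posterior sample gives $\mathbb E(p-I_0)^2=\mathbb Ep(1-p)\sim a$. Since $\hat p-p$ is orthogonal to $p-I_0$, subtraction gives the result. ∎

The error in Corollary 3.2 is that of $m$ independent trials with success probability $p$. Thus a count of minimax searches is a Monte Carlo implementation of probability estimation with the exact $e^*$. It requires only one centering constant for each evaluation function, and no other knowledge of $e^*$.

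The intuition is as follows. A small discrepancy between two searches passes up the tree unchanged, apart from its sign, until it meets a node whose two best moves are nearly tied. There it is mixed with an independent discrepancy. A discrepancy of size $\varepsilon$ meets such a node about once in $1/\varepsilon$ levels. Repeated mixing reduces it to order $1/n$ and erases its origin.

## 4. How Far Is Minimaxing from the Best Procedure?

### 4.1. Two measures of decision quality

The first measure is the one used in [11]. Given two children of the root, of which one is a forced win and the other a forced loss, $D$ is the probability that the procedure prefers the win. The second is the *expected loss* $L$, the expected difference between the utilities of the best child and the chosen child. Define

$$\Gamma_D=\frac{\psi(x_k)^2}{2\kappa^2G(x_k)(1-G(x_k))},\qquad \Gamma_L=\frac1{\kappa^2}\binom b2\int G^{b-2}\psi^2,$$

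where $x_k=(-1)^{k-1}\beta_0$. A child is a forced win exactly when its $\xi-V_{k-1}$ exceeds $x_k$.

**Theorem 4.1.** *Assume (2.3). The following hold as $d\to\infty$, uniformly in $k>d$.*

(a) *If moves are ranked by the average of the $m$ depth $d$ minimax searches, then*

$$1-D\sim\frac{\sigma\Gamma_D}{d^2},\qquad L\sim\frac{\sigma\Gamma_L}{d^2},\qquad\text{where }\sigma=\frac{\pi^2}3\Big(1+\frac1m\Big).$$

*Ordinary minimaxing is the case $m=1$. The same formulas hold for the average of the searches of depths $d-m+1,\dots,d$ that evaluate by strength alone.*

(b) *The least expected loss of any depth $d$ procedure is asymptotic to $(\pi^2/3)\Gamma_L/d^2$.*

(c) *The least value of $1-D$ for any depth $d$ procedure is attained by probability estimation. It lies between $(3-o(1))\Gamma_D/d^2$ and $(\pi^2/3+o(1))\Gamma_D/d^2$.*

In particular $D\to1$ under minimaxing, and the leading term of $1-D$ does not depend on the evaluation function. Table 1 lists the resulting ratios.

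TABLE 1. Limiting comparisons at depth $d$, valid for every $b$ and $f$

| Procedure | Measure | Error relative to minimaxing | Minimax depth with equal error |
|---|---|---|---|
| Average of last 2 iterations | $L$ or $1-D$ | $3/4$ | $\sqrt{4/3}\,d$ |
| Average of last $m$ iterations | $L$ or $1-D$ | $(m+1)/(2m)$ | $\sqrt{2m/(m+1)}\,d$ |
| Best procedure | $L$ | $1/2$ | $\sqrt2\,d$ |
| Probability estimation | $1-D$ | $0.455$ to $0.5$ | $1.41d$ to $1.49d$ |

Averaging needs only the minimax values of the $b$ children at $m$ depths. Each of these can be computed by alpha-beta.

### 4.2. Proof of the comparison

**Lemma 4.2.** *Let $(W_j,\Delta_j)$, $j=1,\dots,b$, be independent and identically distributed, and independent of the scores $\xi_j$. Suppose that $\mathbb E|d\Delta_j|^3\le C$ and $(W_j,\kappa d\Delta_j)\Rightarrow(V,Z')$. Suppose that $V$ has distribution $F$, and that $Z'$ is independent of $V$ with mean $0$ and variance $\sigma$. Put $Y_j=\xi_j-W_j$. Let $r$ be the loss in $Y$ from choosing the $j$ that maximizes $Y_j-\Delta_j$. Then, for bounded continuous $\gamma$ and fixed $x$,*

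$$(\kappa d)^2\,\mathbb E[\gamma(\max_jY_j)\,r]\to\sigma\binom b2\int\gamma\,G^{b-2}\psi^2,$$

$$(\kappa d)^2\Pr[Y_1>x\ge Y_2,\ Y_1-\Delta_1<Y_2-\Delta_2]\to\sigma\psi(x)^2/2 .$$

**Proof.** Condition on all the $W_j$ and $\Delta_j$, and put $\Delta=(\Delta_1-\Delta_2)^+$. The event that child 1 is best and child 2 is chosen contributes $\int_0^\Delta tJ(t)\,dt$ to the first expectation, where

$$J(t)=\int\gamma(y+t)f(y+t+W_1)f(y+W_2)\prod_{j\ge3}\Pr[\xi\le W_j+\min(y+t,\,y-\Delta_2+\Delta_j)]\,dy .$$

This is bounded and jointly continuous in $t$, the $W_j$ and the $\Delta_j$, because translation is continuous in $L^1$. In the limit, $(\kappa d\Delta)^2$ has mean $\sigma$ and is independent of the $W_j$. The third moment bound gives uniform integrability. Now use $\mathbb Ef(y+V)=\psi(y)$ and sum over the $b(b-1)$ ordered pairs.

The second conditional probability is the integral of $f(y_1+W_1)f(y_2+W_2)$ over a triangle of area $\Delta^2/2$ with a vertex at $(x,x)$. Since $f$ is almost surely continuous at $x+V$, the same argument applies. ∎

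**Proof of Theorem 4.1.** (a) Apply Lemma 4.2, with $W_j$ the centered true value of the $j$th child and $\Delta_j$ the error of the average. Theorem 3.1 supplies the hypotheses, and (3.1) gives $\sigma$. Searches of consecutive depths are searches of depth $d-m+1$ with corrections $U_0,\dots,U_{m-1}$, so Lemma 2.2 covers them.

(b) The best procedure ranks children by the posterior means of their utilities. The posterior mean is within $C/(d\sqrt m)$ in $L^2$ of the average of $m$ posterior samples, with $C$ independent of $m$. Apply Theorem 3.1 to these samples and let $m\to\infty$. Every subsequential limit of the scaled error of the posterior mean is then independent of $V$, with mean $0$ and variance $\pi^2/3$. Jensen's inequality bounds the third moment, so Lemma 4.2 applies.

(c) Let $p_1,p_2$ be the posterior probabilities that two given children are wins. They are independent copies of a variable $p$. The two possible preferences are wrong with conditional probabilities $p_1(1-p_2)$ and $p_2(1-p_1)$, so it is best to prefer the larger $p_j$. The unconditional probability of error is then

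$$\mathbb E[\min(p_1,p_2)-p_1p_2]=\int_0^1(\Pr[p>t]-\mathbb Ep)^2\,dt\ \ge\ 3\,(\mathbb Ep(1-p))^2 .$$

The inequality is Cauchy–Schwarz against the function $1-2t$. Apply Theorem 3.1(d) to the true value and a posterior sample, and average over the child's score. This gives $\mathbb Ep(1-p)\sim\psi(x_k)/(\kappa d)$. Exactly one child is a win with probability $2G(x_k)(1-G(x_k))+o(1)$, and division gives the lower bound. The procedure in (b) gives the upper bound. ∎

## 5. Do the Better Decisions Win Games?

Theorem 4.1 concerns a freshly generated position. A position reached in play has been selected by about $d$ earlier searches, all of which looked inside it. As Nau [11] noted, this biases its distribution, so the outcome of a contest does not follow from the quality of isolated decisions.

Let two players both evaluate by strength alone. Player M uses a minimax search of depth $d'$. Player A averages the minimax searches of depths $d-m+1,\dots,d$, where $d\le d'$. Each plays perfectly once his deepest search reaches the end of the game. Both players are deterministic. The *margin* $R$ is A's payoff minus the payoff he would get if both played perfectly throughout. Put

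$$\mu=\frac{\pi^2}{6\kappa}\Big(1-\frac1m\Big).$$

**Theorem 5.1.** *Fix $m\ge2$ and $0<\varepsilon<1$. There is a $\rho_0$ such that for every $\rho\ge\rho_0$ there is a $\delta>0$ with the following property. If*

$$d\ge1/\delta,\qquad d\le d'\le(1+\delta)d,\qquad\rho_0d\le k\le\rho d,$$

*then, whichever player moves first,*

$$\Pr\Big[(1-\varepsilon)\frac{\mu k}{d^2}\le R\le(1+\varepsilon)\frac{\mu k}{d^2}\Big]\ge1-\varepsilon .$$

**Proof.** See Appendix B.

**Corollary 5.2.** *Under these hypotheses, suppose the same tree is played twice, with each player starting once. Then A has the larger total payoff with probability at least $1-2\varepsilon$. If instead one game is played, with a handicap that makes it a draw under perfect play, then A wins with probability at least $1-\varepsilon$.*

**Proof.** In the first case the two perfect-play payoffs cancel, and A's total is the sum of two margins. In the second case his payoff is $R$. ∎

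The margin is nearly always positive, but it has order $1/d$, while the value of a random tree fluctuates on the scale 1. If only wins are counted and no handicap is given, the tree therefore decides almost every game, and A's share of the paired games tends to $1/2$. Thus a tally like those in [11] can be nearly even although one procedure outplays the other on nearly every board.

## 6. Summary and Discussion

On incremental games with continuous scores, deep minimaxing acts like one draw from the posterior distribution. Its error tends to zero, but is at least twice the least possible. Averaging a fixed number of searches recovers almost all of the difference in expected loss, and the gain persists in play.

The results are asymptotic, and we give no estimate of the depth at which the limits become accurate. They do not cover the original $\pm1$ scores or the square-counting evaluation function of [11]. The results of [2] indicate that discrete scores can behave differently.

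Theorem 5.1 keeps $k/d$ bounded as $d$ grows. We conjecture that the margin remains close to $\mu k/d^2$ in all longer games. This would make A win almost every game without a handicap once $k/d^2$ is large. The exact constant in Theorem 4.1(c) is also open.

## Appendix A

Here $\|\cdot\|$ is the supremum norm on bounded Borel functions. Define

$$Kh(x)=\int f(x+y)h(y)\,dy=\mathbb Eh(\xi-x),\qquad\Phi(H)=(K(1-H))^b .$$

One step of (2.1) takes the distribution function $H$ to $\Phi(H)$. The map $\Phi$ reverses order on $[0,1]$-valued functions and reverses translations. The operator $K$ is symmetric, and maps bounded sets to uniformly equicontinuous sets. The kernel of $K^2$ is the autocorrelation of $f$, which is continuous and positive at $0$. Fix $\omega>0$ such that this kernel is positive at all distances less than $\omega$.

**Lemma A.1.** *$\Phi$ fixes a distribution function $F$. The densities $\varphi$ and $\psi$ are positive, bounded and uniformly continuous. Put*

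$$\mathcal Lh=bG^{b-1}Kh,\qquad \ell(h)=\frac{\int\psi h}{\int\psi\varphi}.$$

*Then $\Phi'(F)=-\mathcal L$, $\mathcal L\varphi=\varphi$, $\ell\mathcal L=\ell$, and*

$$\|\mathcal L^nh-\ell(h)\varphi\|\le C\theta^n\|h\|.\tag{A.1}$$

**Proof.** *Existence.* Truncate (2.1) from below at $-N$. The truncated map is weakly continuous. It preserves the compact convex set of laws on $[-N,\infty)$ that are stochastically dominated by $\max(-N,N+\max_j\xi_j)$. By the Schauder–Tychonoff theorem it has a fixed point $F_N$.

A subsequential limit of the $F_N$ on $[-\infty,\infty]$ is fixed by (2.1). Its masses $p$ at $+\infty$ and $q$ at $-\infty$ satisfy $q=p^b$ and $1-p=(1-q)^b$. The equation $q=(1-(1-q)^b)^b$ has exactly one root $w$ in $(0,1)$ [10], namely the root of $w=(1-w)^b$. Since $p+q\le1$, either $p=q=0$, as desired, or $q=w$ and $p=1-w$.

Suppose the latter. Let $W,W'$ be independent with law $F_N$. Let $Y=\xi-W$ have distribution function $G_N$, and let $S=\{\xi>W+W'\}$. We have $\Pr[W'<y]\le G_N(y)^b$, with equality for $y>-N$. Therefore

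$$\Pr[S,Y>0]-\Pr[S,Y\le0]\ge\frac{1-2G_N(0)^{b+1}}{b+1}.$$

In the limit, $G_N(0)\to1-w$, and the events $Y>0$ and $W<0$ agree. By symmetry, the cases in which $W$ and $W'$ have opposite signs cancel on the left side, which thus tends to $w^2$. It follows that $bw^2\ge(1-w)^2$.

Now take $b$ independent events of probability $1-w$. The indicator of their intersection has variance $w(1-w)$ and has covariance $w^2$ with each of their indicators. It is not an affine function of them. Bessel's inequality gives $bw^2<(1-w)^2$, a contradiction.

*Regularity.* We have $\psi\le\|f\|$, $\varphi=bG^{b-1}\psi$ and $\psi=K\varphi$. These give boundedness, uniform continuity and the identities for $\mathcal L$. The functions $\varphi$, $K\varphi$ and $K^2\varphi$ are positive on the same set. That set contains its own $\omega$-neighborhood, so it is $\mathbb R$.

*The estimate (A.1).* We have $|\mathcal L^2h|\le b^2\|h\|\,G\cdot KG$, and $G\cdot KG$ vanishes at $\pm\infty$. By equicontinuity, $\mathcal L^2$ is compact. It therefore suffices to show that $\mathcal L$ has no eigenfunction in $\ker\ell$ whose eigenvalue has modulus at least 1.

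Such an eigenfunction $h$ would be continuous, with $|h|\le|\mathcal L^2h|\le\mathcal L^2|h|$. Applying $\ell$ shows that equality holds everywhere. The kernel of $\mathcal L^2$ is positive at distances less than $\omega$. Hence $h$ never vanishes and has constant argument, which contradicts $\ell(h)=0$. ∎

**Proof of Lemma 2.1.** We adapt the squeezing method for bistable fronts [7]. Write $F_a=F(\cdot-a)$, so that $\Phi(F_a)=F_{-a}$. Choose an even $j$ for which the right side of (A.1) is at most $\|h\|/4$. Since $F_a=F-a\varphi+o(a)$ in norm,

$$\|\Phi^j(F+h)-F_{-\ell(h)}\|\le\|h\|/2$$

for small $h$. Iteration and translation give *local stability*: if $\eta=\|H-F_a\|$ is small enough, there is an $a'$ with

$$|a'-a|\le C_0\eta,\qquad\|\Phi^{2n}(H)-F_{a'}\|\le C_0\theta^n\eta .$$

Let $H$ be any distribution function, and let $H_n=\Phi^{2n}(H)$. For small $\eta$ and large $a$, $H$ lies between $(F_a-\eta)^+$ and $\min(1,F_{-a}+\eta)$. By monotonicity and local stability, $H_n$ lies between two translates of $F$ up to a uniform $o(1)$. Let $\beta$ be the largest number for which $H_n\le F_\beta+o(1)$. By tightness and equicontinuity, a subsequence of the $H_n$ converges uniformly to some $H'\le F_\beta$.

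Suppose $H'\ne F_\beta$. Choose $N$ with $\varphi(x)\le1/(4C_0)$ for $|x|\ge N-1$. Each application of $\Phi^2$ extends the set of strict inequality to its $\omega$-neighborhood. So we may replace $H'$ by another subsequential limit that is strictly below $F_\beta$ on $[\beta-N,\beta+N]$. For small $\eta$ we then have $H'\le F_{\beta+\eta}+\eta/(4C_0)$ everywhere. Thus some $H_n$ is at most $\min(1,F_{\beta+\eta}+\eta/(2C_0))$. Local stability gives $H_n\le F_{\beta+\eta/2}+o(1)$, contradicting the choice of $\beta$.

Hence $H'=F_\beta$, and local stability gives exponential convergence. The map $\Phi$ is continuous from the weak topology to the norm topology. So the convergence is uniform, and $\beta$ is continuous, on the compact set of laws satisfying (2.2). In particular all the $X_n$ are uniformly tight.

For the tails we use a quadratic recursion, as in [2]. Let $t_n(x)=\Pr[X_n>x]$. If $X_{n+2}>3x$, then some child either has score above $x$, or has $\xi<-x$ or $X_n>x$ at each of its own children. So

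$$t_{n+2}(3x)\le Cx^{-4}+2b\,t_n(x)^2 .$$

By tightness there is an $x_0$ with $2b\,t_n(x_0)\le1/162$ for all $n$. Then $A_n=\sup_{x>0}x^4t_n(x)$ satisfies $A_{n+2}\le C+A_n/2$. This bounds the upper tails, and one step of (2.1) bounds the lower tails. ∎

**Lemma A.2.** *Let $X^1_n,X^2_n$ be the centered values of a $\lambda$-separated pair, and let $v_n(x)=\Pr[X^1_n\le x<X^2_n]$. Then*

$$\|v_n\|\le C/n,\qquad\mathbb E|X^1_n-X^2_n|^3\le Cn^{-3},\qquad\ell(v_n)\ge c/n\ \text{ for }n\ge C.$$

**Proof.** For $a\ge0$, put $W^1_n=X^1_n+(-1)^na$ and $W^2_n=X^2_n$. For even $n$, let $u_n(x)=\Pr[W^1_n\le x<W^2_n]$, and let $H_n$ be the distribution function of $\xi-W^2_n$. For odd $n$, exchange the superscripts in both definitions. Independence of the children gives

$$u_{n+1}=H_n^b-(H_n-Ku_n)^b,\qquad 0\le Ku_n\le H_n.\tag{A.2}$$

When $a=0$, Lemma 2.1 gives $H_n=G+O(\theta^n)$. Exchanging the superscripts then changes $u_n$ by the difference of the two marginal distribution functions, which is $O(\theta^n)$. So it suffices to bound $u_n$, in either labelling.

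*Upper bound.* Take $a=0$. Since $(1-t)^b\ge1-bt+t^2$ on $[0,1]$,

$$u_{n+1}\le\mathcal Lu_n-G^{b-2}(Ku_n)^2+C\theta^n .$$

Cauchy–Schwarz gives $\ell(u_n)^2=\ell(\mathcal Lu_n)^2\le C\ell(G^{b-2}(Ku_n)^2)$. Hence $\ell(u_{n+1})\le\ell(u_n)-c\,\ell(u_n)^2+C\theta^n$, and so $\ell(u_n)\le C/n$. Iterating $u_{n+1}\le\mathcal Lu_n+C\theta^n$ from $\lfloor n/2\rfloor$ to $n$ and using (A.1) gives $\|u_n\|\le C/n$. This bound also holds for $a>0$, since $u_n$ decreases with $a$.

*Moments.* Put $\mathcal L_a=bG(\cdot-a)^{b-1}K$. For even $n$, (A.2) gives $u_{n+2}\le\mathcal L_a\mathcal Lu_n+C\theta^n$. An isolated, algebraically simple eigenvalue and its projection depend differentiably on the operator, and the remaining spectrum is upper semicontinuous [8]. By (A.1), the leading eigenvalue of $\mathcal L_a\mathcal L$ is therefore

$$1+\ell((\mathcal L_a-\mathcal L)\varphi)+o(a)=1-2\kappa a+o(a),$$

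and $\|(\mathcal L_a\mathcal L)^j\|\le Ce^{-\kappa aj}$ for $a$ at most some small $a_0$. Iterating from about $n/2$ gives $\|u_n\|\le Ce^{-cna}/n$ for $a\le a_0$.

Next, (A.2) gives $u_{n+2}\le b^2\|u_n\|H_{n+1}\cdot KH_n$. By Lemma 2.1, $H_{n+1}\cdot KH_n\le C(1+|x|)^{-4}$. Integrating in $x$, for both labellings, yields

$$\mathbb E(|X^1_n-X^2_n|-a)^+\le Ce^{-cna}/n\qquad(0\le a\le a_0).$$

Thus $\Pr[|X^1_n-X^2_n|>x]$ is at most $Ce^{-cnx}/(nx)$ for $x\le2a_0$, and at most $C\min(e^{-cn},x^{-4})$ for larger $x$. The third moment bound follows.

*Lower bound.* Take $a=0$, and label the pair so that $\Pr[X^1_0<X^2_0]>0$. For $n\ge1$ the function $u_n$ is continuous, and it is positive exactly where $Ku_{n-1}$ is. So $u_j>0$ on $[0,1]$ for all large $j$. Let $\chi$ be the indicator of this interval, and choose $\eta>0$ with $u_j\ge2\eta\chi$.

Given $N>j$, start from $w_j=\eta\chi/N$ and apply (A.2) with the same $H_n$. Monotonicity gives $0\le w_n\le u_n$. Also

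$$\|w_{n+1}-\mathcal Lw_n\|\le C(\theta^n+\|w_n\|)\|w_n\| .$$

The operator $\mathcal L$ has norm 1 in the equivalent norm $\sup_i\|\mathcal L^ih\|$. So for small $\eta$, induction gives $\|w_n\|\le C\eta/N$ for $j\le n\le N$, with $C$ independent of $j$. Summing the errors gives

$$\ell(u_N)\ge\ell(w_N)\ge(\eta/N)\big(\ell(\chi)-C\theta^j-C\eta\big).$$

Choose $j$ large and then $\eta$ small. The function $u_j$ depends continuously, in norm, on the initial law. So the same $j$ and $\eta$ work in a neighborhood of that law, and compactness makes the bound uniform. ∎

**Proof of Theorem 3.1.** The moment bound is in Lemma A.2. Call the final height $N$. By Lemma 2.2 we may start one level higher when $N$ is odd, so assume that $N$ is even.

Fix $\tau\in\mathbb R^{m+1}$, on which constants may now depend, and put $W^i_n=X^i_n+(-1)^n\tau_i/(\kappa N)$. These values satisfy (2.1). For nonempty $I\subseteq\{0,\dots,m\}$ and even $n\le N$, let $p^I_n$ be the distribution function of $\max_{i\in I}W^i_n$, and put $y^I_n=\ell(F-p^I_n)$. Lemmas 2.1 and A.2 give $\|F-p^I_n\|\le C/n$.

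*Step 1: a recursion.* Fix $I$. Let $S(x)=\{i\in I\mid W^i_n>x\}$ and $u_B(x)=\Pr[S(x)=B]$. Call $B\subseteq I$ *proper* if $B\ne\emptyset,I$. For proper $B$, inclusion–exclusion gives

$$u_B=-\sum_{I\setminus B\subseteq J\subseteq I}(-1)^{|J\cap B|}(F-p^J_n)=O(1/n).\tag{A.3}$$

A parent has $\min_{i\in I}W^i_{n+1}\le x$ exactly when the sets $S(\xi_j-x)$ of its $b$ children have a common element, apart from a null event. All these sets are nonempty with probability $\Phi(p^I_n)(x)$. The probability that they are all nonempty but have no common element is

$$q_n=\binom b2G^{b-2}\sum_{B,B'}Ku_B\,Ku_{B'}+O(n^{-3}).$$

Here and below, the sum is over ordered pairs of disjoint nonempty subsets of $I$. Indeed, at least two of the sets must be proper, three are proper with probability $O(n^{-3})$, and $Ku_I=G+O(1/n)$.

At the next level, the maximum over $i$ commutes with the maximum over children. Hence

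$$p^I_{n+2}=\Phi\big(\Phi(p^I_n)-q_n\big)=\Phi^2(p^I_n)+\mathcal Lq_n+O(n^{-3}).\tag{A.4}$$

In particular $F-p^I_{n+2}=\mathcal L^2(F-p^I_n)+O(n^{-2})$. So (A.1) gives

$$F-p^I_n=y^I_n\varphi+O(n^{-2}).\tag{A.5}$$

It follows that $Ku_B=\ell(u_B)\psi+O(n^{-2})$ for proper $B$, and that $p^I_n$ is within $o(1/n)$ of the translate $F_{y^I_n}$.

The functional $H\mapsto\ell(\Phi^2(H)-H)$ vanishes on translates of $F$. Its derivative vanishes at $F$, and so is $O(1/n)$ within distance $C/n$ of $F$. Its value at $p^I_n$ is therefore $o(n^{-2})$. Applying $\ell$ to (A.4) yields

$$y^I_{n+2}-y^I_n=-\kappa\sum_{B,B'}\ell(u_B)\ell(u_{B'})+o(n^{-2}).$$

*Step 2: the limiting equations.* Regard $\kappa Ny^I_n$ as a function of $t=n/N$, interpolated linearly. These functions are bounded and equicontinuous on compact subsets of $(0,1]$. Any joint subsequential limit $(Y_I)$ satisfies $|Y_I|\le C/t$, $Y_{\{i\}}=\tau_i$, and

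$$Y_I'=-\frac12\sum_{B,B'}\alpha^I_B\alpha^I_{B'},\qquad\alpha^I_B=-\sum_{I\setminus B\subseteq J\subseteq I}(-1)^{|J\cap B|}Y_J\ \ge0 .\tag{A.6}$$

Here $\alpha^I_B$ is the limit of $\kappa N\ell(u_B)$. These equations involve neither $b$, nor $f$, nor the corrections. We show by induction on $|I|$ that the limit is unique.

Let $I=\{i,j\}$, $x=\tau_i-\tau_j$ and $\alpha=\alpha^I_{\{j\}}=Y_I-\tau_i$. Then $\alpha'=-\alpha(\alpha+x)$. The lower bound in Lemma A.2 gives $\alpha\ge c/t-C$, so $1/\alpha\to0$ as $t\to0$. Solving the linear equation for $1/\alpha$ gives

$$\alpha=\frac{x}{e^{xt}-1},\qquad\alpha^I_{\{i\}}+\alpha^I_{\{j\}}=x\coth\frac{xt}2\ge\frac2t,\tag{A.7}$$

with the limiting interpretation at $x=0$.

Now let $|I|\ge3$. Take two limits that agree on all smaller sets, and let $z$ be the difference of their functions $Y_I$. Their coefficients $\alpha^I_B$ differ by $-(-1)^{|B|}z$. Let $\bar\alpha_B$ be the average of the two coefficients. For proper $B$, the sum of $-(-1)^{|B'|}$ over nonempty $B'\subseteq I\setminus B$ equals 1. Subtracting the two copies of (A.6) therefore gives

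$$z'=-z\sum_{B\text{ proper}}\bar\alpha_B .$$

By (A.7), the sets that contain exactly one of two fixed indices already contribute at least $2/t$ to this sum. Thus $t^2|z(t)|$ is nonincreasing. It tends to $0$ as $t\to0$, because $|z|\le C/t$. Hence $z=0$.

*Step 3: the limit law.* Let $\Lambda(\tau)=Y_{\{0,\dots,m\}}(1)$. By (A.5), uniformly in $x$,

$$\kappa N\big(\Pr[X^0_N\le x]-\Pr[\max_iW^i_N\le x]\big)\to\Lambda(\tau)\varphi(x).\tag{A.8}$$

With two indices and $\tau=0$, this is (d).

The vectors in (a) are tight. Let $(V,Z)$ be a subsequential limit. Integrate (A.8) against a continuous function $\gamma$ of compact support. The moment bound lets us pass to the limit, which gives

$$\mathbb E\big[\gamma(V)\max_i(Z^i+\tau_i)\big]=\Lambda(\tau)\int\gamma\varphi .$$

The right derivative of the left side in $\tau_0$ is $\mathbb E[\gamma(V);\,Z^i\le\tau_0-\tau_i\text{ for all }i]$. So $Z$ is independent of $V$, and its law is determined by $\Lambda$. This proves (a).

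Permuting a separated vector leaves it separated, so (b) follows from (a). Equation (A.7) at $t=1$ gives the formula in (c). By (b), $Z^1$ is symmetric, so

$$\mathbb E(Z^1)^2=4\int_0^\infty\frac{x\,dx}{e^x-1}=\frac{2\pi^2}3 .$$

Every difference $Z^i-Z^j$ with $i\ne j$ has this same second moment, which gives (3.1). ∎

## Appendix B

We prove Theorem 5.1. Limits are taken as $d\to\infty$ and $d'/d\to1$, and *eventually* refers to this limit. Constants $C$ do not depend on $\rho$.

Extend the game to an infinite tree of scores $T$, with law $P$. Theorem 3.1, applied to the corrections $(0,U_j)$, shows that $V_n$ converges in $L^3$. The limit $V=V(T)$ has distribution $F$ and satisfies (2.1). Lemma 2.2 holds with $V$ in place of $U_h$, by the same proof. Put $\Delta_n=V_n-V$. Theorem 3.1, applied to each pair among $V_n,V_{n'},V$, gives

$$\|\Delta_n\|_3\le C/n,\qquad(\kappa d)^2\,\mathbb E\Delta_n\Delta_{n'}=\frac{\pi^2}3(1+\mathbf 1[n=n'])+o(1)\quad\text{for }n,n'\sim d.\tag{B.1}$$

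For now, let the players play on $T$. Player M evaluates a child with error $\Delta_{d'-1}$, and player A with error $(\Delta_{d-1}+\dots+\Delta_{d-m})/m$. The *best move* maximizes $\xi-V$, and the *best line* is the sequence of best moves. Any other move is a *mistake*. Given the children's subtrees, the probability of a mistake is at most $C$ times the sum of the children's absolute errors, because $f$ is bounded. Under $P$ it is therefore $O(1/d)$.

Let $T_t$ be the subtree reached after $t$ moves. Let $\nu$ be the law with density $\psi(V)/\int\psi\varphi$ with respect to $P$. Note that $\nu\le CP$.

**Lemma B.1.** *For each fixed $\rho$, the law of $T_t$ is within $o(1)$ of $\nu$ in total variation, uniformly for $\sqrt d\le t\le\rho d$.*

**Proof.** A rule for choosing a child acts on densities as a linear contraction of $L^1(P)$. The best move takes $\gamma(V)$ to $(Q\gamma)(V)$, where $Q\gamma=K(bG^{b-1}\gamma)$. We have $Q\psi=\psi$, and by (A.1),

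$$Q^i\gamma=\psi\,\frac{\int\gamma\varphi}{\int\psi\varphi}+O(\theta^i\|\gamma\|).\tag{B.2}$$

Let $\Pi$ be the operator for a move by either player, and let $\Delta$ be that player's error. We claim that there is a fixed bounded function $\gamma_0$ such that, for bounded $\gamma$ and $n\sim d$,

$$\Pi\,\psi(V)=\psi(V)-\gamma_0(V)\Delta+o(1/d),\qquad\Pi(\gamma(V)\Delta_n)=-(Q\gamma)(V)\Delta_{n-1}+o(1/d)\tag{B.3}$$

in $L^1(P)$.

For the first formula, condition on the subtree of one child, with value $V$ and error $\Delta$. Let $Y'$ be the greatest value of $\xi-V$ among the other children, and let $Y'-\Delta'$ be their greatest estimated value. Then $\Pi\psi(V)-\psi(V)$ is the conditional expectation of

$$-b\int_{Y'}^{Y'+\Delta-\Delta'}\psi(\max(y,Y'))f(y+V)\,dy=-b(\Delta-\Delta')\psi(Y')f(Y'+V)+o(1/d).$$

The remainder is $o(1/d)$ in $L^1$ by (B.1) and the almost everywhere continuity of $f$. Outside an event of probability $O(1/d)$, $\Delta'$ is the error of the child that attains $Y'$. By Theorem 3.1, $d\Delta'$ is asymptotically independent of $Y'$ with mean zero. Its contribution is thus $o(1/d)$, and we may take $\gamma_0(v)=b\,\mathbb E[\psi(Y')f(Y'+v)]$.

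For the second formula, the player's choice, the best move and the move attaining $V_n$ coincide outside an event of probability $O(1/d)$. When they coincide, $\Delta_n$ at the parent equals $-\Delta_{n-1}$ at the chosen child. The exceptional event contributes $O(d^{-3/2})$ by Cauchy–Schwarz.

Fix an even $j$. By (B.3), $j$ consecutive moves take $\psi(V)$ to

$$\psi(V)-\sum_{i=0}^{j-1}(-1)^i(Q^i\gamma_0)(V)\,\Delta^{(i)}+o(1/d).$$

Here $\Delta^{(i)}$ is the error of the player making move $j-i$, with all its subscripts lowered by $i$. Replacing each $Q^i\gamma_0$ by its limit in (B.2) costs at most $C/d$.

Write $\sum_i(-1)^i\Delta^{(i)}=\sum_nw_n\Delta_n$. Then $\sum w_n=0$, $\sum|w_n|\le j$ and $|w_n|\le2$. By (B.1), this sum eventually has $L^2$ norm at most $C\sqrt j/d$. So $j$ moves displace $\nu$ by at most $C\sqrt j/d$. By contraction, any number of moves up to $\rho d$ displaces it by at most $C\rho/\sqrt j+o(1)$. Since $j$ is arbitrary, the displacement is $o(1)$.

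Finally, start from $P$. For fixed $i$, the first $i$ moves are best moves with probability $1-o(1)$. By (B.2), the law of $T_i$ is within $C\theta^i+o(1)$ of $\nu$. Contraction completes the proof. ∎

Attach to every node an auxiliary copy $\tilde T$ of its subtree, with the same top $d'-1$ levels of scores and fresh independent scores below. Call the node *critical* if A's choice, M's choice, or the choice M would make in $\tilde T$ differs from the best move. For $\eta>0$, let $N$ be the number of critical nodes among the first $\lceil\eta d\rceil$ nodes of the best line.

**Lemma B.2.** *Start from $\nu$ and fix $\eta\le1$. Eventually $\mathbb E[N;N\ge2]\le C\eta^{3/2}$, and the probability of two or more mistakes in the first $\lceil\eta d\rceil$ moves is at most $C\eta^{3/2}$.*

**Proof.** All three errors in the definition have $L^2$ norm $O(1/d)$. For the third, compare with $V_{d'-2}$, which is the same at a child in $T$ and in $\tilde T$. Under $P$, the conditional probability that the root is critical, given one child's subtree, therefore has $L^2$ norm at most $C/d$.

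By (B.2), every subtree on the best line has law at most $CP$, whether we start from $P$ or from $\nu$. Hence $P[N\ge1]\le C\eta$.

Call a node *doubly critical* if it is critical and $N\ge1$ for the subtree of one of its children. By Cauchy–Schwarz this has $P$-probability at most $C\sqrt\eta/d$. So the number of doubly critical nodes among the first $\lceil\eta d\rceil$ nodes of the best line has mean at most $C\eta^{3/2}$. This number is at least $N-1$. It is also positive if two mistakes are made, because play follows a best line between mistakes. ∎

Let $\mathcal F_t$ be generated by the scores down to depth $t+d'-1$. It determines the first $t$ moves. Given $\mathcal F_t$, the scores of $T_t$ below its top $d'-1$ levels are fresh.

**Lemma B.3.** *For each $\varepsilon>0$ there is a $\rho_1$ such that, for every fixed $\rho$, the following holds eventually. If $|h|\le1$, $t\ge\sqrt d$ and $t+\rho_1d\le t'\le\rho d$, then*

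$$\operatorname{Var}\mathbb E[h(T_{t'})\mid\mathcal F_t]\le\varepsilon .$$

**Proof.** *Step 1.* Let $z$ be a function of trees with $|z|\le1$. Let $J(z,\delta)$ be the event that M chooses different children in $T$ and $\tilde T$, and that the values of $z$ on the two chosen subtrees differ by more than $\delta$. We claim that for each $\varepsilon'>0$ there is a $\delta>0$ such that eventually

$$\operatorname{Var}_Pz\ge\varepsilon'\quad\text{implies}\quad\nu(J(z,\delta))\ge\delta/d.\tag{B.4}$$

Otherwise, take counterexamples with $\delta\to0$. For a child of the root, record four quantities: its value $V$, the values $a$ and $\tilde a$ of $z$ on its subtrees in $T$ and $\tilde T$, and $\kappa d$ times the change in its $V_{d'-1}$ from $T$ to $\tilde T$. Pass to a weak limit $(V,a,\tilde a,W)$ under $P$. Then $a$ is not constant. Theorem 3.1, applied to two independent corrections distributed as $U_1$, shows that $W$ has the atomless law of $Z^1$.

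Integrate over the scores at the root as in Lemma 4.2, and use Fatou's lemma. For two independent copies of the limit we obtain

$$\mathbb E\Big[(W_1-W_2)^+\,\mathbf 1[a_1\ne\tilde a_2]\int\psi(y)G(y)^{b-2}f(y+V_1)f(y+V_2)\,dy\Big]=0,$$

where the subscripts now label the copies. The same holds with the copies exchanged. The integral is positive if $|V_1-V_2|<\omega$, and $W_1\ne W_2$ almost surely. So the open set

$$\{|V_1-V_2|<\omega,\ a_1\ne\tilde a_2,\ a_2\ne\tilde a_1\}$$

contains no pair of support points. Taking the same point twice shows that $a=\tilde a$ on the support. Hence $a$ agrees at any two support points whose $V$ coordinates are within $\omega$. Since $V$ has full support, $a$ is constant. This contradiction proves (B.4).

*Step 2.* For $t\le i\le t'$, the martingale $\mathbb E[h(T_{t'})\mid\mathcal F_i]$ has the form $z_i(T_i)$. Its variance $v_i$ is nondecreasing and at most 1. Suppose $v_t>\varepsilon$. Lemma B.1 and $\nu\le CP$ give $\operatorname{Var}_Pz_i\ge c\varepsilon$ for all these $i$. Take $\delta$ from (B.4), and at each time $i$ when M moves, consider the event $J(z_{i+1},\delta)$ at the current node.

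Consider a stretch of $\lceil\eta d\rceil$ moves started from $\nu$. Every subtree on its best line has law $\nu$. So the expected number of these events along the best line is eventually at least $\eta\delta/3$. Each event makes its node critical, and if $N=1$ the actual play reaches that node. By Lemma B.2, one of the events occurs in actual play with probability at least $\eta\delta/3-C\eta^{3/2}$. Fix $\eta$ so that this is positive. By Lemma B.1, the bound holds up to $o(1)$ for every such stretch between times $t$ and $t'$.

Given $\mathcal F_i$, the trees $T_i$ and $\tilde T_i$ have the same law. On the event $J(z_{i+1},\delta)$, at least one of them produces a martingale increment larger than $\delta/2$ in absolute value. So the event has probability at most $8(v_{i+1}-v_i)/\delta^2$.

Thus $v_i$ grows in each stretch by a positive amount that depends on $\varepsilon$ but not on $\rho$. This is impossible if $\rho_1$ is large enough. ∎

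**Proof of Theorem 5.1.** Let $\xi_{t+1}$ be the score of the move made at time $t$. The loss on that move is $r_t=V(T_t)-\xi_{t+1}+V(T_{t+1})\ge0$. The alternating sum telescopes:

$$\sum_{t<n}(-1)^tr_t=V(T_0)-\sum_{t<n}(-1)^t\xi_{t+1}-(-1)^nV(T_n).\tag{B.5}$$

By Lemma 4.2 with $\gamma=\psi/\int\psi\varphi$, a move from a position with law $\nu$ has mean loss $(\sigma+o(1))/(\kappa d^2)$. Here $\sigma$ is $\sigma_M=2\pi^2/3$ for M, and $\sigma_A=(1+1/m)\pi^2/3$ for A. Note that $(\sigma_M-\sigma_A)/\kappa=2\mu$. The integral in the proof of that lemma, together with (B.1), also gives $\mathbb E_\nu(dr)^2\le C/d$.

With probability $1-o(1)$ there is no mistake in the first $\lceil\sqrt d\rceil$ moves. Divide the later moves into blocks of length $2d$. For a block, let $B$ be $d$ times the excess of M's total loss over A's. Let $B^*$ be $d$ times the total loss of both players.

*Step 1: the mean of a block.* Cut the block into $j\ge2$ nearly equal pieces, and put $\eta=2/j$. Define $B_j$ and $B^*_j$ like $B$ and $B^*$, but count only the first mistake in each piece.

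Start a piece from $\nu$. The scaled loss of its first mistake has second moment at most $C\eta$. Unless $N\ge2$, it equals the sum of the scaled losses that the players would incur at the nodes of the best line. By Cauchy–Schwarz and Lemma B.2, the mean absolute difference between the two is at most

$$(C\eta)^{1/2}(C\eta^{3/2})^{1/2}=C\eta^{5/4}.$$

By Lemma B.1, each actual piece has this law up to $o(1)$ in total variation. Lemma B.2 gives $\Pr[B^*\ne B^*_j]\le Cj^{-1/2}+o(1)$, so all these variables are tight. In any joint subsequential weak limit,

$$\mathbb EB_j=2\mu+O(j^{-1/4}),\qquad\mathbb EB^*_j=\frac{\sigma_M+\sigma_A}\kappa+O(j^{-1/4}),\qquad\mathbb E(B^*_j)^2\le Cj .$$

In that limit, $B^*_j\to B^*$ in probability as $j\to\infty$. Fatou's lemma gives $\mathbb EB^*\le(\sigma_M+\sigma_A)/\kappa$. Since $|B-B_j|\le B^*-B^*_j$, we get $\mathbb E|B-B_j|\le Cj^{-1/4}$. So every limit law of $B$ has mean $2\mu$, and these limit laws form a uniformly integrable family that does not depend on $\rho$.

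*Step 2: the sum of the blocks.* Clip each $B$ to an interval $[-a,a]$. By Step 1, a large fixed $a$ makes the mean absolute change as small as desired in every limit law.

By (B.5), $B$ is determined by the scores played and by $V$ at the two ends of its block. Replace these two values by $V_{id}$, where $i$ is a large fixed integer. By (B.1) and Lemma B.1, the clipped variable changes by at most $C/i+o(1)$ in $L^1$. The new variable is $\mathcal F_{t+id}$-measurable, where $t$ is the end of the block.

The clipped variable of a later block is a bounded function of the subtree at which that block starts. So by Lemma B.3, the covariance of two clipped variables is eventually as small as desired, once the blocks are more than a fixed number apart. That number does not depend on $\rho$.

Chebyshev's inequality now gives the following. For each $\varepsilon'>0$ there is an $n_0$ such that, for each fixed $n\ge n_0$, eventually the average of $B$ over the first $n$ blocks is within $\varepsilon'$ of $2\mu$ with probability at least $1-\varepsilon'$.

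*Step 3: the end of the game.* Up to time $t_*=k-d'$, play in the finite game agrees with play on $T$. In each of the next $d'-d=o(d)$ moves, both A's rule and perfect play in the finite game have errors of order $1/d$. By Lemma B.1 and a union bound along the best line, with probability $1-o(1)$ both follow that line throughout these moves. After that, both players are perfect.

So with probability $1-o(1)$, the final payoff is that of perfect play from time $t_*$. The centering constants cancel, and by (B.5) the first player's margin is

$$-\sum_{t<t_*}(-1)^tr_t+(-1)^{t_*}\Delta_{d'}(T_{t_*})-\Delta_k(T_0).$$

Hence $dR$ is the sum of $B$ over $k/(2d)+O(1)$ complete blocks, plus the contributions of one incomplete block and the last two terms. By Step 1, (B.1) and Lemma B.1, these extra contributions have mean absolute value at most $C$ in every weak limit.

Choose $\varepsilon'$ small and then $\rho_0$ large. Since $k\le\rho d$, only finitely many numbers of blocks occur. Step 2 and Markov's inequality then show that eventually $|dR-\mu k/d|\le\varepsilon\mu k/d$ with probability at least $1-\varepsilon$. ∎
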